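# A Sparse Carathéodory Theorem for Base Polyhedra and Near-Linear Certificates for Submodular Function Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard proof that a set minimizes a submodular function on $n$ elements is a convex combination of $n$ extreme bases, which involves up to $\Theta(n^2)$ function values. We show that $n\log_2 n+O(n)$ values suffice for every real-valued submodular function. More precisely, every base is a convex combination of at most $n$ extreme bases whose orders have, in total, at most $n\lceil\log_2 n\rceil+n-2^{\lceil\log_2 n\rceil}$ distinct nontrivial initial segments. This bound on convex combinations is best possible for every $n$, and a combination meeting it can be found in strongly polynomial time. We also give certificates with $O(n\log n)$ values for a whole strong map sequence of any length, for the lexicographically optimal base, and for convex minimization over a base polyhedron. These bounds count the values needed to prove optimality, not those needed to find an optimum.

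## 1 Introduction

Let $V$ be a set of $n$ elements. A function $f:2^V\to\mathbf R$ is *submodular* if

$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\qquad (X,Y\subseteq V).$$

In *submodular function minimization* (SFM), we are given an evaluation oracle for $f$ and seek a set of least value. Grötschel, Lovász, and Schrijver [11] solved this problem in strongly polynomial time. Combinatorial algorithms were found by Iwata, Fleischer, and Fujishige [13] and by Schrijver [19], and Fleischer and Iwata [7] accelerated the latter with a push-relabel framework. Jiang [14] showed that $O(n^2\log n)$ evaluations suffice if exponential time is allowed. Ene and Nguyen [6] recently attained that number with a randomized strongly polynomial algorithm.

A more basic question is how many values of $f$ are needed to *prove* that a set is a minimizer. By a theorem of Edmonds [5], it is enough to prove that a suitable vector lies in the base polyhedron of $f$. Fleischer and Iwata [7, Section 2.1] single out this verification as the difficulty: it is easy for an extreme base, while for a general base it is again a minimization problem. The accepted remedy is due to Cunningham [3], who writes the base as a convex combination of up to $n$ extreme bases. Each of these costs $n$ function values. The quadratic size of this certificate has been regarded as an obstacle to subquadratic algorithms; see [2] and the survey [16]. To our knowledge, no certificate with $o(n^2)$ values has been published for general submodular functions. The published lower bounds for finding a minimizer are much smaller: about $2n$ evaluations for randomized algorithms [10] and $\Omega(n\log n)$ for deterministic ones [1].

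In this paper, we determine exactly how many function values a convex combination needs in the worst case. With logarithms to base 2, put

$$E(n)=n\lceil\log n\rceil+n-2^{\lceil\log n\rceil},$$

so that $n\log n\le E(n)\le n\log n+n/10$. We prove that every base is a convex combination of at most $n$ extreme bases that together use only $f(V)$ and at most $E(n)$ other values. For every $n$, there is an instance in which $E(n)$ cannot be lowered. It follows that the minimum of any submodular function has a proof that is checked with $E(n)+2$ evaluations and $O(n\log n)$ further operations. Some functions need $n$ values in a certificate of any form, so the certificate complexity of SFM is determined up to a logarithmic factor.

The usual proof of Carathéodory's theorem splits a point between a vertex and a facet. We split it between two faces of half the dimension. A face of a base polyhedron is a product of smaller base polyhedra, and each factor can be represented once and then shared by all the orders that pass through it. The resulting recursion has logarithmic depth and linear cost at each level.

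Splitting a point of a polytope among faces of low dimension is a known idea. Dobbins [4] proved that every point of a $kd$-dimensional polytope is the barycenter of $k$ points in $d$-dimensional faces. Lemma 2.4 below is an elementary two-point statement of this kind, and we claim no novelty for it. Our contribution is its use in bounding function values, the matching lower bound, and a strongly polynomial construction. A related economy is known in information theory. Yeh and Gallager [21] and Rimoldi [18] refine time sharing on the multiple-access polymatroid so that it uses $O(n\log n)$ and $2n-1$ single-user codes, respectively. One code may serve many decoding orders, so these are not counts of function values.

We then turn to the parametric problems studied in [7]. For a strong map sequence of any length, $2E(n)+4$ values in total certify minimizers of all the functions. Likewise, $E(n)+n$ values certify the lexicographically optimal base, or a minimizer of any given convex function over the base polyhedron.

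Our construction is slower than SFM itself, and we do not obtain a faster minimization algorithm. We also leave open whether certificates other than convex combinations can remove the logarithmic factor.

### Notation and Definitions

For $x\in\mathbf R^V$ and $X\subseteq V$, write $x(X)=\sum_{v\in X}x(v)$ and $x^-(v)=\min\{0,x(v)\}$. The unit vector of $v$ is $\chi_v$, and $X+v$ stands for $X\cup\{v\}$. Submodular functions are normalized by $f(\emptyset)=0$. The *base polyhedron* of $f$ is the polytope

$$\mathrm B(f)=\{x\in\mathbf R^V\mid x(V)=f(V),\ x(X)\le f(X)\text{ for all }X\subseteq V\}.$$

Its points are *bases*. A set $X$ is *$x$-tight* if $x(X)=f(X)$.

An order $v_1,\dots,v_n$ of $V$ defines a *greedy vector* $y$ by

$$y(v_i)=f(\{v_1,\dots,v_i\})-f(\{v_1,\dots,v_{i-1}\}).$$

The greedy vectors are exactly the vertices of $\mathrm B(f)$, called *extreme bases* [5]. A *prefix* of an order is an initial segment other than $\emptyset$ and $V$. For $A\subset C\subseteq V$, the *minor* of $f$ between $A$ and $C$ is the submodular function $X\mapsto f(A\cup X)-f(A)$ on the subsets of $C\setminus A$.

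The number $E(n)$ is the least external path length of a binary tree with $n$ leaves [15]. We have $E(1)=0$ and, for $n\ge2$,

$$E(n)-E(n-1)=\lceil\log n\rceil+1,\qquad E(n)=n+E(\lceil n/2\rceil)+E(\lfloor n/2\rfloor).\tag{1}$$

The increments of $E$ are thus nondecreasing and at least 2. Together with the recurrence, this gives, for all $p,q\ge1$,

$$E(p)+E(q)\le E(p+q-1),\tag{2}$$

$$E(p)+E(q)+2\le E(p+q)\le E(p)+E(q)+p+q.\tag{3}$$

## 2 Submodular Function Minimization

### 2.1 Cunningham's Certificate

**Definition 2.1** *Let $X$ be a minimizer of $f$. A family $\mathcal F$ of nonempty sets is a* certificate *for $X$ if every submodular function $g$ that agrees with $f$ on $\mathcal F$ satisfies $\min g=g(X)=f(X)$.*

A certificate for the zero function has at least $n$ members. Otherwise some nonzero vector $w$ has $w(Y)=0$ for all $Y\in\mathcal F$, and one of the modular functions $w$ and $-w$ has a negative minimum.

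Upper bounds come from Edmonds' min-max relation [5]:

$$\min\{f(X)\mid X\subseteq V\}=\max\{x^-(V)\mid x\in\mathrm B(f)\}.\tag{4}$$

Let $x$ attain the maximum, and write it as a convex combination of greedy vectors. Suppose a submodular function $g$ agrees with $f$ on $X$, on $V$, and on the prefixes of the orders used. These orders have the same greedy vectors for $g$ as for $f$, so $x\in\mathrm B(g)$. Hence, for every $Y\subseteq V$,

$$g(Y)\ge x(Y)\ge x^-(V)=g(X).\tag{5}$$

This is Cunningham's certificate. Carathéodory's theorem bounds the number of orders by $n$, and so the number of prefixes by $n(n-1)$. Our main theorem keeps the first bound and makes the second one sharp.

**Theorem 2.2** *Let $f$ be a real-valued submodular function on $n$ elements.*

*(a) Every $x\in\mathrm B(f)$ is a convex combination of the greedy vectors of at most $n$ orders that have at most $E(n)$ distinct prefixes in total.*

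*(b) Given $x$ and an evaluation oracle for $f$, such a combination can be found in strongly polynomial time.*

*(c) For every $n$, there is a submodular function for which the maximizer in (4) is unique, and every expression of it as a convex combination of greedy vectors uses at least $E(n)$ distinct prefixes.*

Sections 2.2, 2.3, and 2.4 prove the three parts in turn.

### 2.2 Splitting Framework

We first recall the structure of the faces of $\mathrm B(f)$; see [9]. For a base $y$, let

$$T(y)=\{w\in\mathbf R^V\mid w(X)=0\text{ for every }y\text{-tight set }X\},\qquad d(y)=\dim T(y).$$

Thus $d(y)$ is the dimension of the smallest face containing $y$.

**Lemma 2.3** *Let $\emptyset=C_0\subset C_1\subset\dots\subset C_k=V$ be a maximal chain of $y$-tight sets, with blocks $W_j=C_j\setminus C_{j-1}$. Then $d(y)=n-k$. Moreover, the restriction of $y$ to $W_j$ is a base of the minor of $f$ between $C_{j-1}$ and $C_j$.*

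*Proof.* By submodularity, the tight sets are closed under union and intersection. If a tight set $X$ contained a nonempty proper part of $W_j$, then $C_{j-1}\cup(X\cap C_j)$ would refine the chain. So every tight set is a union of blocks, and $T(y)$ is defined by the $k$ independent equations $w(W_j)=0$.

For $X\subseteq W_j$, we have

$$y(X)=y(C_{j-1}\cup X)-y(C_{j-1})\le f(C_{j-1}\cup X)-f(C_{j-1}),$$

with equality when $X=W_j$. ■

Fix a numbering of $V$. The *top* of a nonempty polytope in $\mathbf R^V$ is the vertex obtained by maximizing the first coordinate, then the second, and so on.

**Lemma 2.4** *Let $x\in\mathrm B(f)$, and let $a,b$ be nonnegative integers with $a+b=n-2$. There are bases $y,z$ and a number $\lambda\in(0,1)$ such that*

$$x=\lambda y+(1-\lambda)z,\qquad d(y)\le a,\qquad d(z)\le b.$$

*Proof.* For $\lambda\in[0,1]$, consider the polytope

$$Q(\lambda)=\{u\mid u\in\lambda\mathrm B(f),\ x-u\in(1-\lambda)\mathrm B(f)\}.$$

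It contains $\lambda x$. Let $u_\lambda$ be its top. The constraints of $Q(\lambda)$ have a fixed matrix and right-hand sides affine in $\lambda$. Each linear programming basis that is optimal for some $\lambda$ therefore gives an affine formula for $u_\lambda$, valid on the closed interval where that basis is feasible. Finitely many such intervals cover $[0,1]$, so $u_\lambda$ is continuous in $\lambda$.

For $0<\lambda<1$, define the bases $y_\lambda=u_\lambda/\lambda$ and $z_\lambda=(x-u_\lambda)/(1-\lambda)$. Put

$$L=\{\lambda\in(0,1)\mid d(y_\lambda)\le a\},\qquad H=\{\lambda\in(0,1)\mid d(z_\lambda)\le b\}.$$

These sets have three properties.

(i) *Their union is $(0,1)$.* Otherwise $d(y_\lambda)+d(z_\lambda)\ge n$ for some $\lambda$. Both $T(y_\lambda)$ and $T(z_\lambda)$ lie in the $(n-1)$-dimensional space $\{w\mid w(V)=0\}$, so they share a nonzero vector $w$. Then $u_\lambda\pm\varepsilon w\in Q(\lambda)$ for small $\varepsilon>0$. This is impossible, since $u_\lambda$ is a vertex.

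(ii) *They are closed in $(0,1)$.* A set that is not tight for a base $y$ is not tight for nearby bases $y'$. Hence $d(y)\le d(y')$ for all $y'$ near $y$. The claim follows from the continuity of $y_\lambda$ and $z_\lambda$.

(iii) *$L$ contains all $\lambda$ near 0, and $H$ contains all $\lambda$ near 1.* Let $F$ be the face of $\mathrm B(f)$ that has $x$ in its relative interior. If $x$ is a proper convex combination of two bases, both lie in $F$. So $Q(\lambda)\subseteq\lambda F$. Conversely, if $\lambda$ is small, then for all $y\in F$,

$$\frac{x-\lambda y}{1-\lambda}=x+\frac{\lambda}{1-\lambda}(x-y)\in F.$$

In that case $Q(\lambda)=\lambda F$, so $y_\lambda$ is a vertex and $d(y_\lambda)=0$. In the same way, $Q(\lambda)=x-(1-\lambda)F$ and $d(z_\lambda)=0$ for $\lambda$ near 1.

Since $(0,1)$ is connected, $L$ and $H$ intersect. Any $\lambda\in L\cap H$ proves the lemma. ■

We apply Lemma 2.4 recursively and record the result as follows.

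**Definition 2.5** *A* scheme *on a singleton is its element. A* scheme *on a larger set consists of a number $\lambda\in[0,1]$, two ordered partitions of the set, each with at least two blocks, and a scheme on every block of either partition.*

A scheme generates a random order. Choose the first partition with probability $\lambda$ and the second otherwise. List the blocks of the chosen partition in sequence, and order each block by its own scheme. The scheme *represents* the expected greedy vector of this order.

A *boundary* is a position between two consecutive blocks of a partition, at any level of the scheme. Whenever the random process reaches a given boundary, the same set of elements precedes it, since choices made inside earlier blocks only permute those blocks. Every prefix of a generated order arises from a boundary. Thus the number of boundaries bounds the total number of distinct prefixes.

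Figure 1 gives the construction.

```
Decompose(f, V, x):

If |V| = 1, return the element of V.
a := ⌈|V|/2⌉ − 1;  b := ⌊|V|/2⌋ − 1.
Find λ, y, z with x = λy + (1−λ)z, d(y) ≤ a, d(z) ≤ b.
      [ Split, by Lemma 2.4 ]
For each of the two bases q = y, z:
    Find a maximal chain ∅ = C_0 ⊂ ... ⊂ C_k = V of q-tight sets.
    For j = 1, ..., k:
        W_j := C_j \ C_{j−1}.
        f_j := the minor of f between C_{j−1} and C_j.
        Decompose(f_j, W_j, q restricted to W_j).
Return λ, the two ordered partitions, and the schemes on their blocks.
```

Figure 1: Constructing a scheme that represents a base $x$.

#### Correctness and Size

By Lemma 2.3, the blocks obtained from $q\in\{y,z\}$ satisfy

$$\sum_j(|W_j|-1)=d(q).\tag{6}$$

Every block therefore has at most $\lceil n/2\rceil$ elements, and the recursion has depth at most $\lceil\log n\rceil$. Since $d(y)+d(z)\le n-2$, induction with (6) shows that there are at most $n-1$ splits in all.

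**Lemma 2.6** *The scheme returned by* Decompose *represents $x$. Moreover, $x$ is a convex combination of the greedy vectors of at most $n$ orders generated by the scheme.*

*Proof.* We use induction on $n$, the case $n=1$ being trivial. Concatenate any orders of the blocks $W_1,\dots,W_k$ obtained from $q$. The greedy vector of the resulting order is the direct sum of the greedy vectors of the minors $f_j$. By induction, the two partitions thus give expected greedy vectors $y$ and $z$, and the scheme represents $x$.

Also by induction, the restriction of $q$ to $W_j$ is a convex combination of at most $|W_j|$ greedy vectors. For each $j$, divide $[0,1]$ into consecutive intervals whose lengths are the coefficients of that combination. By (6), the common refinement of these subdivisions has at most $d(q)+1$ intervals. Each of them selects one order on every block, and hence an order of $V$. Weighting these orders by the lengths of the intervals gives $q$. In total, $x$ needs at most $d(y)+d(z)+2\le n$ orders. ■

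**Lemma 2.7** *The scheme returned by* Decompose *has at most $E(n)$ boundaries.*

*Proof.* Again we use induction. Consider one of the two partitions, and put $d=d(q)$. It has $n-d$ blocks. By (2) and (6), the number of boundaries between and inside these blocks is at most

$$n-d-1+\sum_jE(|W_j|)\le n-(d+1)+E(d+1).$$

The right-hand side is increasing in $d$. We have $d+1\le\lceil n/2\rceil$ for the first partition and $d+1\le\lfloor n/2\rfloor$ for the second. So the total is at most

$$n+E(\lceil n/2\rceil)+E(\lfloor n/2\rfloor)=E(n).\qquad■$$

Lemmas 2.6 and 2.7 prove Theorem 2.2(a).

**Corollary 2.8** *Every minimizer $X$ of a submodular function has a certificate with at most $E(n)+2$ sets. It can be stored in $O(n\log n)$ numbers and element names. It can be checked with at most $E(n)+2$ nonadaptive evaluations and $O(n\log n)$ further arithmetic and bookkeeping operations.*

*Proof.* Apply Decompose to a maximizer $x$ in (4). By (5), the sets that precede the boundaries, together with $V$ and $X$, form a certificate.

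The sum of $|W|-1$ over the blocks at a given depth does not increase with the depth. So the nonsingleton blocks at each depth have total size at most $2(n-1)$. Hence all the partitions can be listed, and checked to be partitions, in $O(n\log n)$ steps.

The checker traverses the scheme depth first. It keeps the set $A$ of elements already placed and the probability $p$ of reaching the current block. At a singleton block $\{v\}$, it adds $p\,(f(A+v)-f(A))$ to coordinate $v$ of a vector that starts at zero. Each of $A$ and $A+v$ is $\emptyset$, $V$, or the set preceding a boundary. The traversal produces the base $x$ represented by the scheme, and the checker accepts if $x^-(V)=f(X)$. ■

This limits a natural approach to lower bounds. An adversary who answers all queries according to one fixed function, and afterwards exhibits a consistent function with a different minimum, cannot force more than $E(n)+2$ queries.

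### 2.3 Computing a Split

It remains to find a point of $L\cap H$ in Lemma 2.4. The path $u_\lambda$ may have many pieces, so we search it by Megiddo's parametric method [17].

Call an algorithm *linear* if it handles function values only by additions, subtractions, and comparisons. Iwata [12] gives a linear algorithm for SFM whose number of steps is polynomial in $n$. We also use Edmonds' intersection theorem [5]: for normalized submodular functions $h_1,h_2$ on a set $U$,

$$\max\{y(U)\mid y(X)\le h_r(X)\text{ for all }X\subseteq U,\ r=1,2\}=\min_{X\subseteq U}\{h_1(X)+h_2(U\setminus X)\}.$$

**Lemma 2.9** *If submodular functions $g_1,g_2$ have a common base, a linear algorithm finds the top of $\mathrm B(g_1)\cap\mathrm B(g_2)$ in a number of steps polynomial in $n$.*

*Proof.* Put $\tau=g_1(V)=g_2(V)$. Suppose the top $u$ is known on an initial segment $W$ of the numbering. Let $v$ be the next element, and put $U=V\setminus(W+v)$. For a trial value of $u(v)$, define

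$$h_r(X)=\min_{Z\subseteq W+v}\{g_r(X\cup Z)-u(Z)\}\qquad(X\subseteq U,\ r=1,2).$$

These functions satisfy the submodular inequality, with $h_r(\emptyset)\le0$ and $h_r(U)\le\tau-u(W+v)$. By the intersection theorem, $u$ extends to a common base if and only if $h_1(\emptyset)\ge0$, $h_2(\emptyset)\ge0$, and

$$h_1(X)+h_2(U\setminus X)\ge\tau-u(W+v)\qquad(X\subseteq U).$$

Expanding the minima turns these conditions into a feasible system of inequalities in $u(v)$ with coefficients $0,\pm1$. Its upper bounds on $u(v)$ are

$$g_r(Z+v)-u(Z)\qquad(Z\subseteq W,\ r=1,2)$$

and

$$g_1((X\cup Z)+v)+g_2(V\setminus(X\cup Z'))-u(Z)+u(Z')-\tau\qquad(X\subseteq U,\ Z,Z'\subseteq W).$$

The required value of $u(v)$ is the least of these bounds. The first expression is submodular in $Z$. The second is submodular in $(X,Z,Z')$, viewed as a subset of the disjoint union of $U$ and two copies of $W$. Thus three calls to Iwata's algorithm determine $u(v)$. ■

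Lemma 2.9 computes $u_\lambda$, because $Q(\lambda)=\mathrm B(g_1)\cap\mathrm B(g_2)$ for

$$g_1(X)=\lambda f(X),\qquad g_2(X)=x(X)+(1-\lambda)\bigl(f(V\setminus X)-f(V)\bigr).$$

We can also compute a maximal chain of tight sets for any base $y$, and hence $d(y)$. For each $v$, find the smallest minimizer of $f-y$ among the sets containing $v$. The tight sets are exactly the unions of these $n$ sets. Taking their successive unions in order of size gives a maximal chain. Consequently, membership of a given number in $L$ or $H$ can be tested in strongly polynomial time.

**Lemma 2.10** *A point of $L\cap H$ can be found with a number of evaluations and arithmetic operations polynomial in $n$.*

*Proof.* Maintain an interval $(\alpha,\beta)$ with $\alpha\in L\cup\{0\}$ and $\beta\in H\cup\{1\}$, starting from $(0,1)$. Run the algorithm of Lemma 2.9 with $\lambda$ as an indeterminate. Every value it handles is affine in $\lambda$.

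A comparison asks for the sign of an affine function. If the sign is constant on $(\alpha,\beta)$, continue with that sign. Otherwise the function has a unique root $\rho$ in this interval. Test whether $\rho\in L$. If so, set $\alpha:=\rho$. If not, then $\rho\in H$ by (i), and we set $\beta:=\rho$. In either case the sign is constant on the new interval.

When the run ends, $u_\lambda$ is affine on $(\alpha,\beta)$. Each constraint of $Q(\lambda)$ has a nonnegative affine slack there, which vanishes either everywhere or nowhere on the open interval. So the tight sets of $y_\lambda$ and $z_\lambda$ are constant, and each of $L$ and $H$ either contains $(\alpha,\beta)$ or is disjoint from it.

By (i), one of them contains the interval. Suppose it is $L$; the other case is symmetric. If $\beta<1$, then $\beta\in L$ by (ii), and hence $\beta\in L\cap H$. If $\beta=1$, then $H$ meets the interval by (iii), so the whole interval lies in $L\cap H$. It therefore suffices to test $\alpha$, $\beta$, and their midpoint. ■

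Decompose performs at most $n-1$ splits, and the proof of Lemma 2.6 is constructive. The total number of operations is thus polynomial in $n$.

For rational input, we must also bound the sizes of the numbers. Write $x$ and the function values read during one split over a common denominator, using integers of at most $K$ bits. The coefficients of the affine functions in Lemma 2.10 are integer combinations of these numbers, with multipliers of polynomially many bits. Each of $\lambda$, $y$, and $z$ can therefore be written over a common denominator with integers of $cK+\mathrm{poly}(n)$ bits, where $c$ is an absolute constant. New function values add only polynomially many bits at each level. The depth is at most $\lceil\log n\rceil$, and $c^{\lceil\log n\rceil}$ is polynomial in $n$. Hence all sizes are polynomial, which proves Theorem 2.2(b).

### 2.4 A Matching Lower Bound

Define $f(\emptyset)=0$ and $f(X)=n-|X|$ for nonempty $X$. This function is submodular, and its minimum is 0. Every base has $x(V)=0$, so the only maximizer in (4) is the zero vector.

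An order that begins with $v$ has greedy vector $n\chi_v-\mathbf 1$. In any convex combination equal to zero, every element must therefore begin some order. Theorem 2.2(c) now follows from the next lemma.

**Lemma 2.11** *If every element of $V$ begins at least one order in a collection, then the collection has at least $E(n)$ distinct prefixes.*

*Proof.* For each prefix $X$, choose as its parent a set $X+v$ that is a prefix or equals $V$. This defines a tree with root $V$ that contains all $n$ singletons. Discard the nodes whose subtrees contain no singleton.

Let $\ell(X)$ be the number of singletons in the subtree of $X$. They are all subsets of $X$, so $\ell(X)\le|X|$. We claim that $X$ has at least

$$E(\ell(X))+|X|-\ell(X)$$

proper descendants. This holds for a singleton. Otherwise, let $X$ have children $X_1,\dots,X_r$, and put $\ell_i=\ell(X_i)$ and $\ell=\ell(X)=\sum_i\ell_i$. Each child has $|X|-1$ elements. By induction, the children and their descendants number at least

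$$\sum_{i=1}^r\bigl(E(\ell_i)+|X|-\ell_i\bigr)\ \ge\ \sum_{i=1}^rE(\ell_i)+(r-1)\ell+|X|-\ell\ \ge\ E(\ell)+|X|-\ell.$$

The last step applies the upper bound in (3) $r-1$ times. Taking $X=V$ completes the proof. ■

## 3 Parametric Submodular Function Minimization

For submodular functions $f$ and $\widehat f$, write $f\to\widehat f$ if

$$f(Z)-f(Y)\ge\widehat f(Z)-\widehat f(Y)\qquad(Y\subseteq Z\subseteq V).$$

This relation is transitive. A sequence $f_1\to f_2\to\dots\to f_k$ is called a *strong map sequence*.

**Lemma 3.1 (Topkis [20])** *The smallest minimizers $X_1,\dots,X_k$ of a strong map sequence satisfy $X_1\subseteq\dots\subseteq X_k$.*

The parametric algorithm of Fleischer and Iwata [7] carries a convex combination from each function to the next, at a cost of $O(n^2)$ evaluations per function. Its certificates thus involve $O(kn^2)$ values in total. Corollary 2.8 reduces this to $O(kn\log n)$. The nesting of the minimizers then removes the dependence on $k$.

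**Theorem 3.2** *For every strong map sequence $f_1\to\dots\to f_k$, there is a list of at most $2E(n)+4$ values $f_j(Y)$ with the following property. In every strong map sequence $g_1\to\dots\to g_k$ that has these values, $X_j$ minimizes $g_j$ for all $j$.*

*Proof.* Put $X_0=\emptyset$ and $X_{k+1}=V$. For $0\le i\le k$, let

$$\mathcal I_i=\{Y\mid X_i\subseteq Y\subseteq X_{i+1}\},\qquad n_i=|X_{i+1}\setminus X_i|.$$

For each $i$ with $n_i>0$, apply Theorem 2.2(a) and (5) to the minors between $X_i$ and $X_{i+1}$. Record values that certify the following statements:

- if $i\ge1$, then $X_i$ minimizes $f_i$ on $\mathcal I_i$;
- if $i<k$, then $X_{i+1}$ minimizes $f_{i+1}$ on $\mathcal I_i$.

Each statement needs the two ends of the interval and at most $E(n_i)$ other sets. Since $\sum_i n_i=n$, the lower bound in (3) gives $\sum_{i:\,n_i>0}(E(n_i)+2)\le E(n)+2$. So the list has the stated length.

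Let $g_1\to\dots\to g_k$ agree with the list. The statements above then hold for this sequence as well; they are trivial when $n_i=0$. Fix $j$ and $Y\subseteq V$, and put $Y_i=X_i\cup(Y\cap X_{i+1})\in\mathcal I_i$. By submodularity,

$$g_j(Y)=\sum_{i=0}^k\bigl(g_j(Y\cap X_{i+1})-g_j(Y\cap X_i)\bigr)\ge\sum_{i=0}^k\bigl(g_j(Y_i)-g_j(X_i)\bigr).\tag{7}$$

For $i\ge j$, the relation $g_j\to g_i$ gives

$$g_j(Y_i)-g_j(X_i)\ge g_i(Y_i)-g_i(X_i)\ge0.$$

For $i<j$, the relation $g_{i+1}\to g_j$ gives

$$g_j(X_{i+1})-g_j(Y_i)\le g_{i+1}(X_{i+1})-g_{i+1}(Y_i)\le0.$$

Hence the right-hand side of (7) is at least $\sum_{i<j}\bigl(g_j(X_{i+1})-g_j(X_i)\bigr)=g_j(X_j)$. ■

## 4 Applications

### Certifying a Lexicographically Optimal Base

Let $w\in\mathbf R^V$ be positive. A base $x$ is *lexicographically optimal* if the ratios $x(v)/w(v)$, sorted in increasing order, form a lexicographically largest sequence. Fujishige [8] proved that this holds exactly when every level set

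$$H_\alpha=\{v\mid x(v)\le\alpha w(v)\}$$

is $x$-tight.

There are at most $n$ nonempty level sets, one of which is $V$. Add them to the prefixes given by Theorem 2.2(a). If a submodular function $g$ agrees with $f$ on these sets, then $x$ is a base of $g$ and its level sets are tight. So at most $E(n)+n$ values certify the lexicographically optimal base.

The same values certify a minimizer of $f-\alpha w$ for every real $\alpha$, since

$$g(Y)-\alpha w(Y)\ge(x-\alpha w)(Y)\ge(x-\alpha w)(H_\alpha)=g(H_\alpha)-\alpha w(H_\alpha).$$

For $\alpha=\min_v x(v)/w(v)$, the right-hand side is zero. They therefore also certify the minimum of $f(Y)/w(Y)$ over nonempty $Y$.

### Certifying the Optimum of a Convex Program

The preceding bound holds for any convex objective, whether separable or not. The objective may take the value $+\infty$, so it can include convex side constraints.

**Theorem 4.1** *Let $h:\mathbf R^V\to\mathbf R\cup\{+\infty\}$ be convex, and let $x$ minimize $h$ over $\mathrm B(f)$ with $h(x)$ finite. There is a family of at most $E(n)+n$ sets such that, for every submodular $g$ agreeing with $f$ on this family, $x$ lies in $\mathrm B(g)$ and minimizes $h$ over $\mathrm B(g)$.*

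*Proof.* For $R\subseteq V\times V$, let $K(R)$ be the cone generated by the vectors $\chi_u-\chi_v$ with $(u,v)\in R$. The cone of feasible directions of $\mathrm B(f)$ at $x$ is $K(R_0)$, where $R_0$ consists of the pairs for which $\chi_u-\chi_v$ is itself a feasible direction [9]. Put

$$D=\{t(x'-x)\mid t>0,\ h(x')<h(x)\}.$$

By convexity, $D$ is closed under positive linear combinations. By convexity and the optimality of $x$, it is disjoint from $K(R_0)$.

Choose a maximal $R\supseteq R_0$ with $K(R)\cap D=\emptyset$. By maximality, $R$ is reflexive and transitive. Suppose it contains neither $(u,v)$ nor $(v,u)$. Then $D$ contains vectors $c+s(\chi_u-\chi_v)$ and $c'+t(\chi_v-\chi_u)$ with $c,c'\in K(R)$ and $s,t>0$. It follows that $tc+sc'\in K(R)\cap D$, a contradiction. So $R$ is a total preorder.

List its classes as $W_1,\dots,W_m$, so that for $u\in W_i$ and $v\in W_j$ we have $(u,v)\in R$ exactly when $i\ge j$. With $C_j=W_1\cup\dots\cup W_j$, we obtain

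$$K(R)=\{z\mid z(V)=0,\ z(C_j)\le0\text{ for all }j\}.$$

Since $\mathrm B(f)-x\subseteq K(R)$, the base $x$ maximizes $y(C_j)$ over $y\in\mathrm B(f)$. Thus $x(C_j)=f(C_j)$ for all $j$.

Take the sets $C_1,\dots,C_m=V$ together with the prefixes given by Theorem 2.2(a) for $x$. If $g$ agrees with $f$ on them, then $x\in\mathrm B(g)$ and $\mathrm B(g)-x\subseteq K(R)$. As $K(R)$ is disjoint from $D$, no base of $g$ improves on $x$. ■

For example, take a network on $V$ with finite capacities and linear costs, and let $h(x)$ be the least cost of a flow whose vector of net outflows is $x$. Theorem 4.1 shows that $E(n)+n$ values of $f$ certify both the feasibility and the optimality of a minimum cost submodular flow.

### Sampling with Prescribed Marginals

Store with each singleton block of a scheme its marginal value $f(A+v)-f(A)$. A random order visits $n$ singleton blocks and fewer than $n$ other blocks. So for every base $x$, there is a table of $O(n\log n)$ entries from which an extreme base with expectation exactly $x$ can be drawn. A draw takes $O(n)$ steps, including at most $n-1$ biased coin tosses, and uses no oracle calls. When $f$ is the rank function of a matroid, this produces a random basis with any prescribed feasible marginals.

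## References

[1] D. Chakrabarty, A. Graur, H. Jiang, and A. Sidford, Improved lower bounds for submodular function minimization, *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science* (2022), 245–254.

[2] D. Chakrabarty, Y. T. Lee, A. Sidford, and S. C. Wong, Subquadratic submodular function minimization, *Proceedings of the 49th ACM Symposium on Theory of Computing* (2017), 1220–1231.

[3] W. H. Cunningham, On submodular function minimization, *Combinatorica*, 5 (1985), 185–192.

[4] M. G. Dobbins, A point in a $nd$-polytope is the barycenter of $n$ points in its $d$-faces, *Invent. Math.*, 199 (2015), 287–292.

[5] J. Edmonds, Submodular functions, matroids, and certain polyhedra, *Combinatorial Structures and their Applications* (Gordon and Breach, 1970), 69–87.

[6] A. Ene and H. L. Nguyen, A faster strongly polynomial time algorithm for submodular function minimization, arXiv:2610.25403 (2026).

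[7] L. Fleischer and S. Iwata, A push-relabel framework for submodular function minimization and applications to parametric optimization, *Discrete Appl. Math.*, 131 (2003), 311–322.

[8] S. Fujishige, Lexicographically optimal base of a polymatroid with respect to a weight vector, *Math. Oper. Res.*, 5 (1980), 186–196.

[9] S. Fujishige, *Submodular Functions and Optimization*, 2nd ed. (Elsevier, 2005).

[10] A. Graur, T. Pollner, V. Ramaswamy, and S. M. Weinberg, New query lower bounds for submodular function minimization, *Proceedings of the 11th Innovations in Theoretical Computer Science Conference* (2020).

[11] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer-Verlag, 1988).

[12] S. Iwata, A fully combinatorial algorithm for submodular function minimization, *J. Combinatorial Theory*, B84 (2002), 203–212.

[13] S. Iwata, L. Fleischer, and S. Fujishige, A combinatorial strongly polynomial algorithm for minimizing submodular functions, *J. ACM*, 48 (2001), 761–777.

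[14] H. Jiang, Minimizing convex functions with rational minimizers, *J. ACM*, 70 (2023).

[15] D. E. Knuth, *The Art of Computer Programming*, Vol. 3, 2nd ed. (Addison-Wesley, 1998), Section 5.3.1.

[16] S. T. McCormick, Submodular function minimization, *Discrete Optimization* (K. Aardal, G. L. Nemhauser, and R. Weismantel, eds., Elsevier, 2005), 321–391.

[17] N. Megiddo, Combinatorial optimization with rational objective functions, *Math. Oper. Res.*, 4 (1979), 414–424.

[18] B. Rimoldi, Generalized time sharing: a low-complexity capacity-achieving multiple-access technique, *IEEE Trans. Inform. Theory*, 47 (2001), 2432–2442.

[19] A. Schrijver, A combinatorial algorithm minimizing submodular functions in strongly polynomial time, *J. Combinatorial Theory*, B80 (2000), 346–355.

[20] D. M. Topkis, Minimizing a submodular function on a lattice, *Oper. Res.*, 26 (1978), 305–321.

[21] E. M. Yeh and R. G. Gallager, Achieving the multiple access capacity region via projective time-sharing, *Proceedings of the IEEE International Symposium on Information Theory* (1998).
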